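# Bayesian Inference Using Discrete Priors with Dirichlet Posterior Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\sigma<1$ be a measurable function on a standard Borel sample space. We determine all almost surely discrete priors under which the observed values $v_j$, seen $n_j$ times, have posterior relative weights that are Dirichlet with parameters $n_j-\sigma(v_j)$. Apart from random point masses, these priors are mixtures, in a unique way, of generalised Gamma measures of varying index conditioned to have unit mass. The atoms need not be independent, finite in number or independent of their weights. The family obtained as $\sigma$ varies is conjugate, with an explicit updating rule, and contains both the conjugate class of Hjort and Ongaro and the Gibbs-type priors with finite discount. Under a support condition on the first three observations, we also identify the discrete priors whose prediction of new values uses only the sample size and the set of observed values. They are the priors above and those whose weights are proportional to a fixed function of the locations.

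## 1. Background and introduction

The Dirichlet process [9] is updated by adding one to a Dirichlet parameter for each observation. Hjort and Ongaro [11] showed that this feature survives in a larger family. Their main theorem establishes the conjugacy of the priors
$$P=\sum_{i=1}^r p_i\delta_{x_i}+\sum_{j=1}^M q_j\delta_{\xi_j}. \tag{1.1}$$
Here the $x_i$ are fixed, $M$ is random and finite, and the $\xi_j$ are i.i.d. from a diffuse distribution. Given $M$, the weights are independent of the $\xi_j$ and Dirichlet with parameters $(\kappa_1,\ldots,\kappa_r,\tau,\ldots,\tau)$. If a sample contains the distinct values $v_1,\ldots,v_k$ with multiplicities $n_1,\ldots,n_k$, then a posteriori
$$\frac{(P\{v_1\},\ldots,P\{v_k\})}{P\{v_1,\ldots,v_k\}}\sim\mathrm{Dir}_k\big(n_1-\sigma(v_1),\ldots,n_k-\sigma(v_k)\big), \tag{1.2}$$
where $\sigma(x_i)=-\kappa_i$ and $\sigma=-\tau$ elsewhere.

Our aim is to extend this theorem to every discrete prior satisfying (1.2), for any measurable discount function $\sigma<1$. Theorem 1 lists these priors, up to a point-mass component, and gives their posterior distributions. Theorem 2 shows that, under a support condition and with one degenerate alternative, (1.2) follows from a purely qualitative requirement on the prediction of new values.

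The closest earlier result is that of Gnedin and Pitman [10, Theorem 12], who found the extreme Gibbs partitions. This settles the problem for constant $\sigma$ among species sampling models, that is, when the locations are i.i.d., diffuse and independent of the weights. The negative-discount case gives the mixtures of finite mixtures of [17], and James [13] described the posterior for constant $\sigma\in(0,1)$. The predictive characterisations of Gibbs-type priors in [3] and [7] also assume a species sampling model. We drop that assumption and let $\sigma$ vary, even in sign. The partition then no longer describes the prior, and the extreme priors are indexed by a measure instead of a number.

Posterior formulae are known for several other large classes. These include mixtures of Dirichlet processes [1], normalised and tilted completely random measures ([12], [14], [16]), and normalised finite point processes with independent [2] or interacting [4] locations. A discount depending on a group label appears in [19]. These works start from a construction and compute its posterior, and the updating formula in Theorem 1 could also be reached by the calculus of [12]. The main new content here is the converse, that no other priors satisfy (1.2), together with Theorem 2.

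Three ideas in the proofs have earlier sources. Reading a diversity parameter from the small atoms goes back to Pitman [18]. Integral identities of Mecke type were used to characterise the Dirichlet process in [8] and [15]. The three-category argument of Section 5 is a version of Johnson's, as presented by Zabell [20].

We now fix notation. The sample space $(\mathcal X,\mathcal A)$ is standard Borel, and we give it a compact metric topology generating $\mathcal A$. The function $\sigma:\mathcal X\to(-\infty,1)$ is measurable, with positive and negative parts $\sigma^+$ and $\sigma^-$. We put $\mathcal X_+=\{\sigma\ge0\}$ and $\mathcal X_-=\{\sigma<0\}$. The set of $k$-tuples with distinct coordinates is $\mathcal X^{(k)}$. For $v\in\mathcal X^{(k)}$ we write $\sigma(v)=\sum_j\sigma(v_j)$, and likewise for $\sigma^\pm(v)$. The Gamma$(b,1)$ density is $\gamma_b$. It vanishes on $(-\infty,0]$, and in convolutions $\gamma_0$ is the unit mass at zero. Finally, $x^{[m]}=x(x+1)\cdots(x+m-1)$ and $x^{[0]}=1$.

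Section 2 treats the underlying Gamma-type measures and Section 3 constructs the priors. The main theorem is proved in Section 4, and Section 5 concerns the prediction of new values.

## 2. Generalised Gamma measures with a varying index

Let $\Lambda$ be a finite non-zero measure on $\mathcal X$. Let $\mu=\sum_i s_i\delta_{x_i}$, where the $(x_i,s_i)$ form a Poisson process with intensity
$$\Lambda(\mathrm dx)\,s^{-1}\gamma_{1-\sigma^+(x)}(s)\,\mathrm ds. \tag{2.1}$$
This is a Gamma process on $\{\sigma\le0\}$. Elsewhere it is a generalised Gamma measure [6] with local index $\sigma(x)$. The total mass $T=\mu(\mathcal X)$ has Laplace transform $e^{-\psi(\lambda)}$, where
$$\psi(\lambda)=\int_0^\infty(1-e^{-\lambda s})\frac{K(s)}s\,\mathrm ds,\qquad K(s)=\int\gamma_{1-\sigma^+(x)}(s)\,\Lambda(\mathrm dx). \tag{2.2}$$
The function $K$ is positive and integrable. Its Laplace transform $\hat K=\psi'$ therefore tends to zero at infinity.

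LEMMA 1. (i) *The variable $T$ has a density $g$ which is continuous and positive on $(0,\infty)$. For $\beta\ge0$, put $g_\beta=\gamma_\beta*g$ and $W(\beta)=g_\beta(1)/g(1)$. Then*
$$W(\beta)=\beta W(\beta+1)+\int W(\beta+1-\sigma^+(x))\,\Lambda(\mathrm dx). \tag{2.3}$$
(ii) *If a finite measure $h$ on $[0,1)$ satisfies $r\,h(\mathrm dr)=(K*h)(r)\,\mathrm dr$ there, then it is a multiple of $g(r)\,\mathrm dr$.*

PROOF: If $\Lambda\{\sigma>0\}=0$, then $g_\beta=\gamma_{\Lambda(\mathcal X)+\beta}$ and (i) is immediate. Otherwise $K(s)\ge cs^{-\epsilon}$ on $(0,1]$ for some $c,\epsilon>0$. Hence, for $|z|\ge1$,
$$-\log|\mathrm Ee^{izT}|=\int(1-\cos zs)K(s)s^{-1}\,\mathrm ds\ge c'|z|^\epsilon .$$
Thus $g$ and all the $g_\beta$ are bounded and continuous on the line. Differentiating the Laplace transform $(1+\lambda)^{-\beta}e^{-\psi(\lambda)}$ of $g_\beta$ gives
$$t\,g_\beta(t)=\big((\beta\gamma_1+K)*g_\beta\big)(t)$$
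almost everywhere, and so everywhere. Since $\psi(\lambda)=o(\lambda)$, we have $\Pr\{T<t\}>0$ for all $t>0$. The case $\beta=0$ then shows that $g(t)>0$, and $t=1$ gives (2.3).

For (ii), let $\nu$ be the restriction of $K*h$ to $[1,\infty)$. For a measure $\eta$ on $[1,\infty)$ put $B\eta=r^{-1}(K*\eta)$, so that $\widehat{B\eta}\le\hat K\hat\eta$. The measure
$$\tilde h=h+\sum_{j\ge0}B^j(r^{-1}\nu)$$
has a finite Laplace transform $L$ for large $\lambda$, and it satisfies $r\tilde h=K*\tilde h$ on all of $[0,\infty)$. Therefore $-L'=\psi'L$, so $L=Ce^{-\psi}$ and $\tilde h(\mathrm dr)=Cg(r)\,\mathrm dr$. □

## 3. Priors with a location-dependent discount

### 3.1. Construction by a prediction rule

DEFINITION 1. *A finite non-zero measure $\Lambda$ is* ADMISSIBLE *for $\sigma$ if $\Lambda\{x\}=\sigma^-(x)$ for $\Lambda$-almost all $x$.*

Equivalently, $\Lambda$ is diffuse on $\mathcal X_+$, and on $\mathcal X_-$ it equals $\sum_{x\in F}|\sigma(x)|\delta_x$ for a countable set $F$.

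Let $\Lambda$ be admissible. Draw $X_1$ from $W(1-\sigma^+(x))\Lambda(\mathrm dx)$, which is a probability measure by (2.3) with $\beta=0$. If $X_1=x$, replace $(\sigma,\Lambda)$ by
$$\big(\sigma-I_{\{x\}},\ \Lambda+(1-\sigma^+(x))\delta_x\big). \tag{3.1}$$
The new measure is almost surely admissible for the new discount. The function $K$ increases by $(1-\sigma^+(x))\gamma_1$, so $g$ becomes $g_{1-\sigma^+(x)}$. Draw $X_2$ in the same way from the new pair, and continue.

After $n$ draws, with distinct values $v=(v_1,\ldots,v_k)$ and multiplicities $\boldsymbol n=(n_1,\ldots,n_k)$, the pair is
$$\sigma_n=\sigma-\sum_{j}n_jI_{\{v_j\}},\qquad \Lambda_n=\Lambda+\sum_{j}\big(n_j-\sigma^+(v_j)\big)\delta_{v_j}. \tag{3.2}$$
The density $g$ has become $g_{\beta_n}$, with $\beta_n=n-\sigma^+(v)$. The next observation therefore has distribution
$$\frac{W(\beta_n+1)}{W(\beta_n)}\sum_{j}\big(n_j-\sigma(v_j)\big)\delta_{v_j}(\mathrm dx)+I\{x\notin v\}\frac{W(\beta_n+1-\sigma^+(x))}{W(\beta_n)}\Lambda(\mathrm dx). \tag{3.3}$$
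Let $M_{\boldsymbol n}(\mathrm dv)$ be the probability that the ties form a given partition with block sizes $\boldsymbol n$, and that the distinct values lie in $\mathrm dv$. Multiplying the successive rules (3.3) gives
$$M_{\boldsymbol n}(\mathrm dv)=W(n-\sigma^+(v))\prod_{j=1}^k(1-\sigma(v_j))^{[n_j-1]}\Lambda(\mathrm dv_j)\qquad\text{on }\mathcal X^{(k)}. \tag{3.4}$$
This expression is symmetric, so the sequence is exchangeable. By de Finetti's theorem it is a sample from a random probability measure $P$.

DEFINITION 2. *The law of this $P$ is denoted by $\Pi(\sigma,\Lambda)$. For a probability distribution $Q$ on the admissible measures, $\Pi(\sigma,Q)=\int\Pi(\sigma,\Lambda)\,Q(\mathrm d\Lambda)$.*

We write $W_\Lambda$ when the dependence on $\Lambda$ matters. The map $(\Lambda,\beta)\mapsto W_\Lambda(\beta)$ is measurable, because the law of $T$ is measurable in $\Lambda$ and $g$ is continuous. The mixture is thus well defined.

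PROPOSITION 1. *Under $\Pi(\sigma,\Lambda)$, almost surely, $P$ is discrete, $P$ is not a point mass located in $\mathcal X_+$, and its set of atoms in $\mathcal X_-$ is $F$.*

PROOF: Put $T_v=\mu(\mathcal X\setminus\{v_1,\ldots,v_k\})$. For $\Lambda^k$-almost all $v\in\mathcal X^{(k)}$, the difference $T-T_v$ is Gamma$(\sigma^-(v),1)$ and independent of $T_v$. Hence
$$g(1)W(\beta)=\mathrm E\,\gamma_{\beta+\sigma^-(v)}(1-T_v)\qquad\text{whenever }\beta+\sigma^-(v)>0. \tag{3.5}$$
For $\beta>0$ this is Fubini's theorem. For $\beta=0$, both sides are values at 1 of densities of $T$ that are continuous on $(0,\infty)$. Indeed, by the proof of Lemma 1, $T_v$ is zero, is Gamma distributed, or has a bounded continuous density.

Taking $k=1$ in (3.4) and (3.5), we obtain
$$\mathrm E\big[P\{X_1\}^m;X_1\in\mathrm dx\big]=g(1)^{-1}\mathrm E\big[(1-T_x)^m\gamma_{1-\sigma(x)}(1-T_x)\big]\Lambda(\mathrm dx),\qquad m\ge0.$$
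So $(X_1,P\{X_1\})$ has law $g(1)^{-1}\Lambda(\mathrm dx)\gamma_{1-\sigma(x)}(s)\Pr\{1-T_x\in\mathrm ds\}$. This law is carried by $s>0$, and by $s<1$ when $x\in\mathcal X_+$. The first two claims follow.

For $x\in F$ and $\alpha=|\sigma(x)|$, the identity $\alpha\gamma_{1+\alpha}(s)=s\gamma_\alpha(s)$ gives
$$\Pr\{P\{x\}>0\}=\mathrm E\big[I\{X_1=x\}/P\{X_1\}\big]=g(1)^{-1}\mathrm E\,\gamma_\alpha(1-T_x)=1.$$
There are no other atoms in $\mathcal X_-$, since $\mathrm EP\ll\Lambda$. □

### 3.2. Interpretation and special cases

REMARK 1. If $\sigma\le0$, then $W(\beta)=\Gamma(\Lambda(\mathcal X))/\Gamma(\Lambda(\mathcal X)+\beta)$, and (3.3) is the Blackwell–MacQueen urn [5]. So $\Pi(\sigma,\Lambda)$ is the Dirichlet process with parameter $\Lambda$. For $\sigma<0$, the prior $\Pi(\sigma,Q)$ puts Dirichlet weights on an arbitrary non-empty random set $F$ with $\sum_{x\in F}|\sigma(x)|<\infty$.

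REMARK 2. In general, $\Pi(\sigma,\Lambda)$ is the law of $\mu$ given $T=1$. By Mecke's formula,
$$\mathrm E\int f(x,\mu)\,\mu(\mathrm dx)=\int\mathrm Ef(x,\mu+G_x\delta_x)\,\Lambda(\mathrm dx),$$
where $G_x$ is an independent Gamma$(1-\sigma^+(x),1)$ variable. The measure $\mu+G_x\delta_x$ has the law (2.1) associated with the updated pair (3.1). Iterating, the moment measures of $\mu$ given $T=t$ are given by (3.4) with $g_\beta(t)/g(t)$ in place of $W(\beta)$. This version is continuous in $t$, and we take it at $t=1$.

For constant $\sigma\in[0,1)$ and $\Lambda$ a multiple of a diffuse distribution, we recover the non-trivial extreme Gibbs-type priors of [10] and [18]. A non-constant $\sigma$ can combine interacting atoms in one region with Dirichlet and stable behaviour in others.

## 4. Marginal distributions and the posterior process

From now on, $P$ is an arbitrary almost surely discrete random probability measure, and $X_1,X_2,\ldots$ is a sample from it.

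### 4.1. Marginal distributions for data

We write $\sum_v$ for a sum over the ordered $k$-tuples of distinct atoms of $P$. For such a tuple, put
$$s_j=P\{v_j\},\qquad S=\sum_js_j,\qquad u_j=s_j/S.$$
Let $R$ be the restriction of $P$ to the complement of $\{v_1,\ldots,v_k\}$, so that $S=1-R(\mathcal X)$. The measures $M_{\boldsymbol n}$, which determine the law of $P$, are given by
$$\int f\,\mathrm dM_{\boldsymbol n}=\mathrm E\sum_vf(v)\prod_js_j^{n_j}. \tag{4.1}$$
With $e_j$ the $j$th unit vector, they satisfy
$$M_{\boldsymbol n}(\mathrm dv)=\sum_jM_{\boldsymbol n+e_j}(\mathrm dv)+M_{(\boldsymbol n,1)}(\mathrm dv\times\mathcal X). \tag{4.2}$$

Let $m_k$ be the joint law of $v=(X_1,\ldots,X_k)$ and $P$, restricted to the event that these $k$ observations are distinct. The posterior for data $(v,\boldsymbol n)$ is obtained by conditioning $m_k$ on $v$ and weighting by
$$\prod_js_j^{n_j-1}=S^{n-k}\prod_ju_j^{n_j-1}.$$

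### 4.2. The posterior process

THEOREM 1. *Let $\sigma:\mathcal X\to(-\infty,1)$ be measurable. Let $P$ be almost surely discrete and almost surely not a point mass located in $\mathcal X_+$. The following are equivalent.*

(a) *For every $n$, almost surely, the predictive probabilities $\Pr\{X_{n+1}=v_j\mid X_1,\ldots,X_n\}$, $j=1,\ldots,k$, are proportional to $n_j-\sigma(v_j)$.*

(b) *For every $n$, given $X_1,\ldots,X_n$, the vector $(u_1,\ldots,u_k)$ has the Dirichlet distribution (1.2) and is independent of $R$.*

(c) *$P\sim\Pi(\sigma,Q)$ for some distribution $Q$ on the admissible measures.*

*In this case $Q$ is unique, and*
$$P\mid X_1,\ldots,X_n\ \sim\ \Pi(\sigma_n,Q_n).$$
*Here $\sigma_n$ and $\Lambda_n$ are as in (3.2), and $Q_n$ is the law of $\Lambda_n$ when $\Lambda$ is drawn from its conditional distribution given $v$ under the measure*
$$Q(\mathrm d\Lambda)\,W_\Lambda(n-\sigma^+(v))\,\Lambda(\mathrm dv_1)\cdots\Lambda(\mathrm dv_k),\qquad v\in\mathcal X^{(k)}. \tag{4.3}$$

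Property (1.2) alone, without independence of $R$, is implied by (b). It also implies (a), as we note after Lemma 2, so it is a fourth equivalent condition. The family of all $\Pi(\sigma,Q)$ is therefore conjugate, and it cannot be enlarged among the priors considered without losing (1.2). Excluding point masses costs nothing, since they contribute only to samples with $k=1$, for which (a), (b) and (1.2) are void.

We prove the theorem through three lemmas. The first turns (a) into an integral identity. The second extracts a measure from the small atoms of $P$, and the third shows that this measure determines the prior.

LEMMA 2. *For any almost surely discrete $P$, conditions* (a) *and* (b) *are equivalent. They imply that, under $m_k$ and given $(v,R)$, the vector $u$ is Dirichlet with parameters $1-\sigma(v_j)$.*

PROOF: Condition (a) says that, for all $\boldsymbol n$, $i$, $j$ and bounded measurable $f$,
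$$\mathrm E\sum_vf(v)\Big(\prod_ls_l^{n_l}\Big)\frac{(n_j-\sigma(v_j))s_i-(n_i-\sigma(v_i))s_j}{n_i+n_j-\sigma(v_i)-\sigma(v_j)}=0. \tag{4.4}$$
Expand a product $R(A_1)\cdots R(A_m)$ according to which of the $m$ atoms involved coincide. The result is a finite sum of sums, over further distinct atoms $y_l\notin v$, of an indicator times $\prod_lP\{y_l\}^{m_l}$. Inserting this product in (4.4) therefore gives finitely many instances of (4.4) with longer vectors $\boldsymbol n$. By a monotone class argument, (4.4) holds for every bounded measurable $f(v,R)$.

Put $b_j=1-\sigma(v_j)$, and let $d(a)=\mathrm E[\prod_lu_l^{a_l}\mid v,R]$ under $m_k$. Since $S$ is a positive function of $R$, we obtain
$$(a_j+b_j)\,d(a+e_i)=(a_i+b_i)\,d(a+e_j).$$
Together with $\sum_jd(a+e_j)=d(a)$, this gives
$$d(a+e_i)=d(a)\frac{a_i+b_i}{\sum_j(a_j+b_j)}.$$
These are the moments of $\mathrm{Dir}_k(b_1,\ldots,b_k)$. Weighting by $S^{n-k}\prod_ju_j^{n_j-1}$ yields (b). Conversely, (b) gives (a) on taking the posterior mean of $s_j=Su_j$. □

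To see that (1.2) alone implies (a), use it for the data $(v,\boldsymbol n+e_i)$. This posterior is the one for $(v,\boldsymbol n)$ weighted by $s_i$. Hence, with expectations taken given $(v,\boldsymbol n)$,
$$\frac{\mathrm E[s_j]}{\mathrm E[s_i]}=\frac{\mathrm E[s_i\,(u_j/u_i)]}{\mathrm E[s_i]}=\frac{n_j-\sigma(v_j)}{n_i-\sigma(v_i)}\qquad(i\ne j),$$
the last expression being the mean of $u_j/u_i$ under the Dirichlet distribution with $n_i$ raised by one.

Assume (a), and define a symmetric sigma-finite measure on $\mathcal X^{(k)}\times[0,1)$ by
$$h_k(\mathrm dv,\mathrm dr)=\frac{m_k(v\in\mathrm dv,\ 1-S\in\mathrm dr)}{\gamma_{k-\sigma(v)}(1-r)}.$$
We extend it by zero to tuples with ties. Independent Gamma variables conditioned on their sum have Dirichlet proportions. Lemma 2 therefore gives, for $k\ge1$, $j\ge0$ and $f\ge0$,
$$\begin{aligned}&\mathrm E\sum_{(v,y)}f(v,S,y,t)\prod_{i=1}^ks_i\\&\quad=\int h_{k+j}(\mathrm dv,\mathrm dy,\mathrm dr)\int f(v,1-r-|t|,y,t)\,\gamma_{k-\sigma(v)}(1-r-|t|)\prod_{l=1}^j\frac{\gamma_{1-\sigma(y_l)}(t_l)}{t_l}\,\mathrm dt.\end{aligned} \tag{4.5}$$
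On the left, $(v,y)$ runs over $(k+j)$-tuples of distinct atoms, $S$ is the mass of $v$, and $t_l=P\{y_l\}$. On the right, $|t|=\sum_lt_l$, and the inner integration is absent when $j=0$. In the same way,
$$M_{\boldsymbol n}(\mathrm dv)=\prod_{j=1}^k(1-\sigma(v_j))^{[n_j-1]}\int\gamma_{n-\sigma(v)}(1-r)\,h_k(\mathrm dv,\mathrm dr). \tag{4.6}$$
As $n$ varies, (4.6) determines $h_k$ through its moments in $1-r$.

For $0<\varepsilon<1$ define the finite random measure
$$\ell_\varepsilon=\frac1{\log(1/\varepsilon)}\sum_{y\in\mathcal X_+:\ \varepsilon^2<P\{y\}<\varepsilon}P\{y\}^{\sigma(y)}\,\delta_y. \tag{4.7}$$
By a *test weight* we mean a variable $\omega=\sum_vf_0(v)f_1(S)\prod_is_i$ such that, for some $\delta>0$:

- $f_0\ge0$ is bounded and measurable, and vanishes unless $\delta\le k-\sigma(v)\le1/\delta$;
- $f_1\ge0$ is continuous on $[0,1]$ and vanishes on $[0,\delta]$.

Test weights are bounded. Put $J(v,S)=f_0(v)f_1(S)\gamma_{k-\sigma(v)}(S)$, with $J=0$ for $S\le0$. This function is bounded, and continuous in $S\le1$.

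LEMMA 3. *Assume* (a).

(i) *The measure $\Lambda_-=\sum_x\sigma^-(x)\delta_x$, where $x$ runs over the atoms of $P$, is almost surely finite.*

(ii) *For bounded measurable $\varphi$, the integral $\ell_\varepsilon(\varphi)$ has a limit $\ell(\varphi)$ in probability as $\varepsilon\to0$. With $\tilde\varphi=\varphi I_{\mathcal X_+}/\Gamma(1-\sigma)$, every test weight satisfies*
$$\mathrm E[\omega\,\ell(\varphi)^j]=\int J(v,1-r)\prod_{l=1}^j\tilde\varphi(y_l)\,h_{k+j}(\mathrm dv,\mathrm dy,\mathrm dr),\qquad j=0,1,2. \tag{4.8}$$

PROOF: (i) Under $m_2$, given $v=(x,y)$ with $\sigma(y)<0$, the ratio $u_1/u_2$ has mean $(1-\sigma(x))/|\sigma(y)|$. Hence
$$\mathrm E\sum_{(x,y)}\frac{P\{x\}^2\,\sigma^-(y)}{1-\sigma(x)}=\int\frac{u_1}{u_2}\,\frac{\sigma^-(y)}{1-\sigma(x)}\,\mathrm dm_2\le1.$$
Since $P$ has at least one atom $x$, the claim follows.

(ii) The case $j=0$ of (4.8) is contained in (4.5). Each atom contributes at most $1/\log(1/\varepsilon)$ to $\ell_\varepsilon(1)$. When $\omega\ell_\varepsilon(\varphi)$ is expanded, the terms with $y\in v$ therefore contribute $O(1/\log(1/\varepsilon))$. For the other terms we use (4.5) and the identity
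$$t^{\sigma(y)}\,\frac{\gamma_{1-\sigma(y)}(t)}t=\frac{e^{-t}}{\Gamma(1-\sigma(y))\,t}.$$
Their expectation is
$$\int\tilde\varphi(y)\,\mathrm E\big[e^{-Z_\varepsilon}J(v,1-r-Z_\varepsilon)\big]\,h_{k+1}(\mathrm dv,\mathrm dy,\mathrm dr),$$
where $Z_\varepsilon$ has the probability density $1/(t\log(1/\varepsilon))$ on $(\varepsilon^2,\varepsilon)$.

The integrand is uniformly bounded, as $\Gamma\ge1$ on $(0,1]$. It vanishes outside the set where $\delta\le k-\sigma(v)\le1/\delta$, $y\in\mathcal X_+$ and $r\le1-\delta$. On this set the Gamma density defining $h_{k+1}$ is bounded away from zero, so the set has finite measure. By dominated convergence, $\mathrm E[\omega\ell_\varepsilon(\varphi)]$ tends to the right-hand side of (4.8) with $j=1$.

Next expand $\omega\ell_\varepsilon(\varphi)\ell_\eta(\varphi)$ as a sum over $(v,y_1,y_2)$. The terms with $y_1=y_2$, or with some $y_l\in v$, have total expectation bounded in absolute value by a constant times
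$$\frac{\mathrm E[\omega\ell_\varepsilon(1)]+\mathrm E[\omega\ell_\eta(1)]}{\min\{\log(1/\varepsilon),\log(1/\eta)\}},$$
which tends to zero. By (4.5), the remaining terms give
$$\int\tilde\varphi(y_1)\tilde\varphi(y_2)\,\mathrm E\big[e^{-Z_\varepsilon-Z'_\eta}J(v,1-r-Z_\varepsilon-Z'_\eta)\big]\,h_{k+2}(\mathrm dv,\mathrm dy,\mathrm dr),$$
with $Z_\varepsilon$ and $Z'_\eta$ independent. The same domination applies. So this tends to the right-hand side of (4.8) with $j=2$, however $\varepsilon$ and $\eta$ tend to zero. Consequently
$$\mathrm E\big[\omega\,(\ell_\varepsilon(\varphi)-\ell_\eta(\varphi))^2\big]\to0.$$

Now take $k=1$, $f_0=I\{\delta\le1-\sigma\le1/\delta\}$ and $f_1(S)=(S-\delta)^+$. The events $\{\omega>0\}$ increase to an event of probability one as $\delta\downarrow0$, so $\ell_\varepsilon(\varphi)$ is Cauchy in probability. For every test weight it converges to the same limit in $L^2(\omega\,\mathrm d\Pr)$, which proves (4.8). □

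Choose $\varepsilon_i\downarrow0$ such that $\ell_{\varepsilon_i}(\varphi)$ converges almost surely for all $\varphi$ in a countable dense subset of $C(\mathcal X)$ containing 1. Then $\ell_{\varepsilon_i}$ almost surely converges weakly to a finite measure $\ell$, and $\ell(\varphi)=\int\varphi\,\mathrm d\ell$ for continuous $\varphi$. Define
$$\Lambda(\mathrm dy)=\Lambda_-(\mathrm dy)+I_{\mathcal X_+}(y)\,\Gamma(1-\sigma(y))\,\ell(\mathrm dy). \tag{4.9}$$

LEMMA 4. *Let $P$ be as in Theorem 1 and satisfy* (a). *If $\Lambda_-$ and $\ell$ are non-random, then the measure (4.9) is admissible and $P\sim\Pi(\sigma,\Lambda)$.*

PROOF: *Step 1: adding a point of $\mathcal X_+$.* For continuous $\varphi$, the cases $j=0$ and $j=1$ of (4.8) give
$$\int\varphi\,\mathrm d\ell\int J(v,1-r)\,h_k(\mathrm dv,\mathrm dr)=\int J(v,1-r)\,\tilde\varphi(y)\,h_{k+1}(\mathrm dv,\mathrm dy,\mathrm dr).$$
Both sides integrate $\varphi$ against finite measures, so the equality extends to bounded measurable $\varphi$. Varying $f_0$, $f_1$ and $\delta$, we conclude that for all $k\ge1$
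$$h_{k+1}(\mathrm dv,\mathrm dy,\mathrm dr)=h_k(\mathrm dv,\mathrm dr)\,\Lambda(\mathrm dy)\qquad\text{for }y\in\mathcal X_+. \tag{4.10}$$

*Step 2: admissibility.* Since $m_2$ has mass at most one, (4.10) gives
$$\int h_1(\mathrm dx,\mathrm dr)\int_{\mathcal X_+}\gamma_{2-\sigma(x)-\sigma(y)}(1-r)\,\Lambda(\mathrm dy)\le1.$$
For fixed $(x,r)$, the inner integrand is bounded away from zero. As $h_1\ne0$, it follows that $\Lambda(\mathcal X_+)<\infty$.

Suppose that $\Lambda\{y\}>0$ for some $y\in\mathcal X_+$. By (4.10), $y$ is then an atom of $P$ with positive probability, so $h_1$ charges $\{y\}\times[0,1)$. By (4.10) again, $h_2$ charges the tied pair $(y,y)$, which is impossible. Hence $\Lambda$ is diffuse on $\mathcal X_+$.

Let $F$ be the non-random set of atoms of $P$ in $\mathcal X_-$. If $\Lambda$ is zero or carried by one point, then $\Lambda(\mathcal X_+)=0$ and $F$ has at most one element. By (4.10) and symmetry, $h_2=0$, so $P$ is a point mass. By hypothesis it lies in $\mathcal X_-$. Thus $F=\{x\}$ and $P=\delta_x$, and the lemma follows from Remark 1. We may therefore assume that $\Lambda$ is admissible and not carried by one point.

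*Step 3: adding a point of $F$.* Let $x\in F$ and $\alpha=\Lambda\{x\}=|\sigma(x)|$. Since $x$ is almost surely an atom, summing over tuples $v$ that avoid $x$ is the same as summing over tuples $(v,y)$ with $y=x$. Compare the cases $j=0$ and $j=1$ of (4.5), using $\gamma_{1+\alpha}(t)/t=\gamma_\alpha(t)/\alpha$. This gives
$$\gamma_\alpha*h_{k+1}(\mathrm dv,\{x\},\cdot)=\Lambda\{x\}\,h_k(\mathrm dv,\cdot)\qquad\text{for }x\notin v. \tag{4.11}$$
Here and below, convolutions act on the variable $r$ and are restricted to $[0,1)$.

*Step 4: factorisation.* Put $\bar h_k(\mathrm dv,\cdot)=\gamma_{\sigma^-(v)}*h_k(\mathrm dv,\cdot)$. Convolve (4.10) and (4.11) with $\gamma_{\sigma^-(v)}$, and recall that $P$ has no atoms in $\mathcal X_-\setminus F$. We obtain
$$\bar h_{k+1}(\mathrm dv,\mathrm dy,\mathrm dr)=\bar h_k(\mathrm dv,\mathrm dr)\,\Lambda(\mathrm dy)\qquad\text{on }\mathcal X^{(k+1)}\times[0,1).$$
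By the symmetry of $\bar h_2$, we have $\bar h_1(B,\cdot)\Lambda(C)=\bar h_1(C,\cdot)\Lambda(B)$ for disjoint sets $B$ and $C$.

Choose $A$ with $\Lambda(A)>0$ and $\Lambda(A^c)>0$, and put $h=\bar h_1(A,\cdot)/\Lambda(A)$. Taking $C=A$ shows that $\bar h_1=\Lambda\otimes h$ over $A^c$. Taking $C=A^c$ then shows the same over $A$. By induction, $\bar h_k=\Lambda^k\otimes h$ on $\mathcal X^{(k)}\times[0,1)$. Since $n-\sigma(v)=n-\sigma^+(v)+\sigma^-(v)$, formula (4.6) becomes (3.4) with $W$ replaced by
$$W_h(\beta)=\int\gamma_\beta(1-r)\,h(\mathrm dr).$$

*Step 5: identification of $h$.* The case $n=1$ reads
$$\int W_h(1-\sigma^+(x))\,\Lambda(\mathrm dx)=1. \tag{4.12}$$
For $0<\beta\le1$, the density $\gamma_\beta$ is bounded away from zero on $(0,1]$. So (4.12) shows that $h$ is finite.

Apply (4.2) with $k=1$. For $\Lambda$-almost all $x$, all $n\ge1$ and $\beta=n-\sigma^+(x)$, we find
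$$\begin{aligned}\infty>W_h(\beta)&=(n-\sigma(x))W_h(\beta+1)+\int_{y\ne x}W_h(\beta+1-\sigma^+(y))\,\Lambda(\mathrm dy)\\&=\beta W_h(\beta+1)+\int W_h(\beta+1-\sigma^+(y))\,\Lambda(\mathrm dy).\end{aligned}$$
The second line uses $\Lambda\{x\}=\sigma^-(x)$. Since $\beta\gamma_{\beta+1}(s)=s\gamma_\beta(s)$, this says that
$$\int\gamma_\beta(1-r)\,r\,h(\mathrm dr)=\int_0^1\gamma_\beta(1-r)\,(K*h)(r)\,\mathrm dr.$$
Fix one such $x$ and let $n$ vary. After multiplication by $\gamma_{1-\sigma^+(x)}(1-r)$, the measures $r\,h(\mathrm dr)$ and $(K*h)(r)\,\mathrm dr$ on $[0,1)$ are finite and have the same moments. They therefore coincide.

By Lemma 1(ii), $W_h$ is a multiple of $W$. Comparing (4.12) with (2.3) at $\beta=0$ shows that the factor is one. Thus (3.4) holds for all $\boldsymbol n$. □

PROOF OF THEOREM 1: Lemma 2 gives the equivalence of (a) and (b). By (3.3), the identity (4.4) holds under each $\Pi(\sigma,\Lambda)$. It is linear in the law of $P$, so (c) implies (a).

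Assume (a) and put $\zeta=(\Lambda_-,\ell)$. Removing finitely many atoms from $P$ leaves $\ell_\varepsilon$ unchanged for all small $\varepsilon$. It also reduces $\Lambda_-$ by $\sum_j\sigma^-(v_j)\delta_{v_j}$. Hence $\zeta$ is a measurable function of $(v,R)$, for every tuple $v$ of atoms. By the proof of Lemma 2, (4.4) holds with $f(v)\Phi(\zeta)$ in place of $f(v)$, for every bounded measurable $\Phi$.

Let $f$ run through the indicators of a countable generating algebra. It follows that, for almost every value of $\zeta$, the conditional law of $P$ satisfies (4.4) and hence (a). This conditional law also satisfies the standing hypotheses of the theorem. Under it, $\Lambda_-$ and $\lim_i\ell_{\varepsilon_i}$ are non-random. Lemma 4 gives $P\mid\zeta\sim\Pi(\sigma,\Lambda)$ with $\Lambda$ as in (4.9), which proves (c).

For uniqueness, let $P\sim\Pi(\sigma,\Lambda)$ with $\Lambda$ fixed. Comparing (4.6) with (3.4) and (3.5) gives
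$$h_k(\mathrm dv,\mathrm dr)=g(1)^{-1}\Lambda^k(\mathrm dv)\Pr\{T_v\in\mathrm dr\}\qquad\text{on }\mathcal X^{(k)}\times[0,1).$$
Since $\mu$ has no fixed atoms in $\mathcal X_+$, relation (4.10) holds. Then (4.8) gives $\mathrm E[\omega(\ell(\varphi)-\int\tilde\varphi\,\mathrm d\Lambda)^2]=0$ for all test weights. So $\ell_\varepsilon(\varphi)\to\int\tilde\varphi\,\mathrm d\Lambda$ in probability. By Proposition 1, $\Lambda_-$ is the restriction of $\Lambda$ to $\mathcal X_-$. Under any mixture $\Pi(\sigma,Q)$, the mixing variable is therefore recovered from $P$ by (4.9), and $Q$ is its law.

Finally, given $\Lambda$ and $X_1,\ldots,X_n$, the later observations follow the scheme of Section 3.1 started from $(\sigma_n,\Lambda_n)$. Their empirical distribution converges to $P$, so $P$ has conditional law $\Pi(\sigma_n,\Lambda_n)$. By (3.4), the joint law of $(\Lambda,v)$ on the event of a given partition is (4.3) times a positive function of $v$. Averaging over $\Lambda$ given the data yields $\Pi(\sigma_n,Q_n)$. □

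COROLLARY 1. *Let $P$ be as in Theorem 1.*

1. *If $\sigma\equiv0$, then* (a) *holds if and only if $P$ is a mixture of Dirichlet processes with diffuse parameter measures.*
2. *If $\sigma\le-c<0$, then* (a) *holds if and only if $P$ has a finite random set of atoms $F$ and, given $F$, Dirichlet weights with parameters $|\sigma(x)|$, $x\in F$.*

PROOF: Combine Theorem 1 with Remark 1. □

REMARK 3. The theorem of [11] is the case
$$\Lambda=\sum_i\kappa_i\delta_{x_i}+\tau\sum_{j\le M}\delta_{\xi_j},$$
with $\sigma$ as in (1.2). Here $W_\Lambda(1)=1/(M\tau+\sum_i\kappa_i)$. Let $p$ be the distribution of $M$, and take $n=1$ in (4.3).

If the observation is new, $M=m$ has posterior weight proportional to $m\,p(m)/(m\tau+\sum_i\kappa_i)$. One $\xi_j$ is then placed at the observation, with parameter $\tau+1$. If the observation is $x_l$, the weight is proportional to $p(m)/(m\tau+\sum_i\kappa_i)$, and $\kappa_l$ increases by one. In both cases the remaining $\xi_j$ are still i.i.d. These are the two cases of that theorem.

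## 5. Prediction of new values

For the priors of [11], the prediction of unobserved values does not involve the individual multiplicities. We now show that this property essentially forces (1.2), without any discount function being given in advance.

Put $P_0=\mathrm EP$, which may have atoms. We use the following support condition.

(E) *The measure $P_0$ is not carried by two points. For $k=2$ and $k=3$, the law of $(X_1,\ldots,X_k)$ and $P_0^k$ have the same null sets within $\mathcal X^{(k)}$.*

THEOREM 2. *Let $P$ be almost surely discrete and satisfy* (E). *The following are equivalent.*

(i) *For every $n$, the predictive distribution of $X_{n+1}$, restricted to the complement of $\{v_1,\ldots,v_k\}$, depends on the data only through $n$ and the set $\{v_1,\ldots,v_k\}$.*

(ii) *Either condition* (a) *holds for some measurable $\sigma<1$, or there is a measurable $w>0$ such that, almost surely, $P\{x\}/P\{y\}=w(x)/w(y)$ for all atoms $x$ and $y$.*

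In the first alternative, Theorem 1 identifies the prior up to a point-mass component. The second alternative includes the equal weights obtained from (1.1) with $r=0$ as $\tau\to\infty$.

PROOF: Assume (ii). Under $m_k$ and given $v$, the vector $u$ is independent of $R$. This follows from Lemma 2 in the first alternative, and in the second $u$ is a function of $v$. The posterior law of $R$ is therefore its $m_k$-conditional law weighted by $S^{n-k}$. It depends only on $n$ and the set of observed values. Taking its mean gives (i).

Assume (i). Let $p(\boldsymbol n;v)=\mathrm E[\prod_js_j^{n_j-1}\mid v]$ under $m_k$, in a positive version that is symmetric under simultaneous permutations of $\boldsymbol n$ and $v$. This is the density of $M_{\boldsymbol n}$ with respect to $M_{(1,\ldots,1)}$. The identities below hold for almost all $v$ and all $\boldsymbol n$. They apply also to sub-tuples of $v$, since the corresponding marginals of $m_k$ are dominated by the $m_j$ with $j<k$.

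By (i), there are functions $c_n$ and $\chi_{n,1}$, depending on $\boldsymbol n$ only through its sum $n$, such that
$$\sum_jp(\boldsymbol n+e_j;v)=c_n(v)\,p(\boldsymbol n;v),\qquad p(\boldsymbol n,1;v,y)=\chi_{n,1}(v,y)\,p(\boldsymbol n;v). \tag{5.1}$$
We claim that $p(\boldsymbol n,l;v,y)=\chi_{n,l}(v,y)\,p(\boldsymbol n;v)$ for every $l\ge1$ and suitable functions $\chi_{n,l}$. If this holds for $l$, then the first identity in (5.1), used for both $k+1$ and $k$ values, gives
$$\begin{aligned}p(\boldsymbol n,l+1;v,y)&=c_{n+l}(v,y)\,p(\boldsymbol n,l;v,y)-\sum_{j\le k}p(\boldsymbol n+e_j,l;v,y)\\&=\big[c_{n+l}(v,y)\chi_{n,l}(v,y)-c_n(v)\chi_{n+1,l}(v,y)\big]\,p(\boldsymbol n;v).\end{aligned}$$
This proves the claim.

The predictive odds between two observed values are consequently unchanged when a third value and all its repetitions are deleted. Deleting the other values one at a time, we obtain
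$$\frac{p(\boldsymbol n+e_i;v)}{p(\boldsymbol n+e_j;v)}=O(v_i,v_j;n_i,n_j),\qquad O(x,y;a,b)=\frac{p(a+1,b;x,y)}{p(a,b+1;x,y)}. \tag{5.2}$$

Now take $k=3$ and write $O_{ij}(a,b)=O(v_i,v_j;a,b)$. By (5.2), $O_{12}(a,b)=O_{13}(a,c)/O_{23}(b,c)$ for all $a,b,c$. It follows that $O_{ij}(a,b)=\rho_i(a)/\rho_j(b)$, where
$$\rho_1(a)=O_{13}(a,1),\qquad\rho_2(b)=O_{23}(b,1),\qquad\rho_3(c)=\rho_1(1)/O_{13}(1,c).$$
With $D(\boldsymbol n)=\sum_j\rho_j(n_j)$, the first identity in (5.1) becomes
$$p(\boldsymbol n+e_i;v)=c_n(v)\,p(\boldsymbol n;v)\,\rho_i(n_i)/D(\boldsymbol n).$$
Computing $p(\boldsymbol n+e_i+e_j;v)$ in the two possible orders shows that $D(\boldsymbol n+e_i)=D(\boldsymbol n+e_j)$. All increments of the three sequences $\rho_i$ are therefore equal, so that
$$\rho_i(a)=\rho_i(1)+(a-1)\Delta. \tag{5.3}$$
Here $\Delta=\Delta(v)\ge0$, because the $\rho_i$ are positive.

Put $\theta(x,y)=O(x,y;2,1)/O(x,y;1,1)-1$. By (5.3), $\theta(v_i,v_j)=\Delta/\rho_i(1)$ for both $j\ne i$. By (E), this holds for $P_0^3$-almost all $v\in\mathcal X^{(3)}$. Fubini's theorem then gives a measurable function $\theta(x)\ge0$ with $\theta(x,y)=\theta(x)$ for $P_0^2$-almost all distinct pairs.

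As $P_0$ is not carried by two points, almost every distinct pair extends to a triple for which (5.3) holds and $\theta(v_i)=\Delta/\rho_i(1)$. So $\theta(x)$ and $\theta(y)$ vanish together for almost all distinct pairs. Hence either $\theta>0$ almost everywhere or $\theta=0$ almost everywhere.

In the first case put $\sigma=1-1/\theta$, and $\sigma=0$ on the exceptional null set. Then (5.3) gives
$$O(x,y;a,b)=\frac{a-\sigma(x)}{b-\sigma(y)}$$
for $P_0^2$-almost all distinct pairs. By (E) this also holds $m_2$-almost everywhere, and (5.2) becomes condition (a).

In the second case $O(x,y;a,b)=O(x,y)$ does not depend on $(a,b)$. Set $O(x,x)=1$ and note that $O(y,x)=1/O(x,y)$. The identity $O(x,y)=O(x,z)/O(y,z)$ then holds for $P_0^3$-almost all triples, tied or not. For a suitable fixed $z$, the function $w=O(\cdot,z)$ thus satisfies $O(x,y)=w(x)/w(y)$ for almost all pairs. Finally, under $m_2$,
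$$\mathrm E[(s_1-Os_2)^2\mid v]=p(3,1;v)-2O\,p(2,2;v)+O^2p(1,3;v)=0.$$
So almost surely every pair of atoms has weights in the ratio $w(x)/w(y)$. □

COROLLARY 2. *Let $P$ be an almost surely discrete species sampling model with diffuse base measure, having at least three atoms with positive probability. Suppose that the probability of a new value depends only on $n$ and $k$. Then either* (a) *holds for a constant $\sigma<1$, so that $P$ is of Gibbs type, or all atoms of $P$ have equal weight almost surely.*

PROOF: Each $M_{\boldsymbol n}$ is a multiple of $P_0^k$, so (E) and (i) hold. The odds $O(x,y;a,b)$ do not depend on the locations, and hence $\sigma$ or $w$ is constant. For constant $\sigma$, (4.6) is the Gibbs product form. □

This characterisation is stated in [7, Proposition 1] with no restriction on the number of atoms. The version in [3] imposes a further condition on the probabilities of the old values. Corollary 2 shows that the further condition is unnecessary once three atoms are possible. Some restriction is needed, since two i.i.d. atoms with weights $1/3$ and $2/3$ satisfy the postulate but are not of Gibbs type.

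REMARK 4. The null-set requirement in (E) cannot simply be dropped either. Let $P$ be $\mathrm{Dir}_3(1,1,1)$ on $\{1,2,3\}$ or $\mathrm{Dir}_3(2,2,2)$ on $\{1,4,5\}$, each with probability one half. Any two distinct values reveal the component, so (i) holds. The weights are not determined by the locations, and (a) would require both $\sigma(1)=-1$ and $\sigma(1)=-2$. Theorem 1 needs no condition of this kind.
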